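# On Reaching Equilibrium in Singleton Congestion Games with Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider singleton congestion games with identical increasing costs and restricted access, in which weakly improving deviations may be made by single agents, by the grand coalition, and by the coalitions of a given partition. Caskurlu, Ekici and Kizilkaya proved that some outcome is resilient to all three. We ask whether the deviations themselves can lead to such an outcome, and we show that in general they cannot. In a game with 92 agents and two colluding groups, there is an outcome from which no sequence of deviations reaches stability. Deciding whether stability can be reached is PSPACE-complete, even if every agent has at most two options, the coalitions of the partition have bounded size, and the initial loads differ by at most two. If the initial loads differ by at most one, then quadratically many deviations always suffice.

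## 1 Introduction

An equilibrium is most convincing as a prediction when agents can arrive at it by acting in their own interest. Congestion games are the standard example, since every sequence of unilateral improvements in them ends at a Nash equilibrium [14]. We examine what remains of this property when agents may also collude. Our setting is that of *identical singleton congestion games* (ISCGs), where each of $n$ agents picks one of the resources accessible to her and wants to share it with as few others as possible.

A coalition has a weakly improving deviation if it can make one of its members better off and none worse off. Caskurlu, Ekici and Kizilkaya [2] proved that, for every ISCG and every partition $C$ of the agents, some outcome satisfies all of the following axioms:

- **(A1)** No single agent has such a deviation (Nash equilibrium).
- **(A2)** The grand coalition has none (Pareto efficiency).
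- **(A3)** No coalition in $C$ has one (partition equilibrium).

We call these outcomes *stable*. The authors of [2] emphasize that the ordering of outcomes in their proof is not a potential function, and that it is hard to tell in advance whether any potential function argument could succeed. This suggests a question that they do not raise:

*Starting from a given outcome, can a stable outcome be reached by deviations of these three kinds?*

The requirement is mild, because a coordinator may choose who deviates next and how. There is also reason to expect a positive answer. Deviations of singletons and of the grand coalition always terminate within $\binom n2$ steps, and deviations of the coalitions in $C$ always terminate within $2\binom n2$ steps (Lemma 1). We show that the combination of these two fast processes can carry out arbitrary polynomial-space computations.

**Our Results.** We prove three theorems.

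1. There is an ISCG with 92 agents, a partition with two non-singleton coalitions, and an outcome from which no stable outcome can be reached (Theorem 1). Hence the existence theorem of [2] cannot be proved by a potential function on all outcomes, even one that only has to decrease along *some* deviation from each unstable outcome.
2. Deciding whether a stable outcome can be reached is PSPACE-complete. When one can be reached, $2^{\Omega(n)}$ deviations may be necessary (Theorem 2). Both statements hold with at most two options per agent, bounded loads, at most 26 agents in each coalition of $C$, and initial loads that differ by at most two.
3. If the sorted vector of initial loads is lexicographically minimal, then a stable outcome can be reached within $\binom n2$ deviations (Theorem 3). This covers initial loads that differ by at most one, so the difference of two in Theorem 2 is optimal. It also follows that a stable outcome is always reachable when access is unrestricted.

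**Related Work:** Partition equilibria were introduced by Feldman and Tennenholtz [5]. With unrestricted access and increasing costs, an outcome satisfying **A1** and **A3** always exists [1].

The closest work on dynamics is by Hoefer, Penn, Polukarov, Skopalik and Vöcking [10], who also assume unrestricted access. For identical resources, they observe that deviations of partition coalitions alone terminate, by the potential of Fotakis, Kontogiannis and Spirakis [6]. They also construct a cycle of "considerate" deviations by overlapping cliques in a social network, using immobile dummy agents to adjust loads, as we do. A cycle shows that some schedule of deviations fails, whereas Theorem 1 shows that every schedule may fail. The distinction matters: singleton congestion games with player-specific costs have cycles, yet an equilibrium can always be reached in them [11].

Games in which an equilibrium can be reached from every outcome are called weakly acyclic [15], and minimal closed classes of outcomes are known as sink equilibria [7]. Problems about sink equilibria are PSPACE-hard in graphical games [4] and in weighted congestion games [12]. Pure equilibria need not exist in those classes. In our setting a stable outcome always exists, the agents are unweighted, and each uses a single resource.

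Our reduction starts from the constraint logic of Hearn and Demaine [9]. It passes through a token puzzle in the spirit of the toggle and lock gadgets of [3].

Section 2 gives the model, the gadget behind our negative results, and three lemmas. Section 3 proves the theorems and then discusses their scope.

## 2 The Model and the Preliminaries

An ISCG is a triplet $\langle N,M,f\rangle$, where $N$ is a set of $n$ agents, $M$ is a set of resources, and $f_i\subseteq N$ is the set of agents with access to resource $i$. An *allocation* (or outcome) $a=(a_i)_{i\in M}$ assigns every agent to one resource, with $a_i\subseteq f_i$. The *load* of $i$ is $|a_i|$. Only comparisons of costs matter, so we take the *cost* of an agent to be the load of her resource.

The *spread* of an allocation is its largest load minus its smallest load. As in [2], its *kernel* is the list of loads in non-increasing order. An allocation is *kernel-minimal* if no allocation has a lexicographically smaller kernel. Every allocation of spread at most one is kernel-minimal.

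A *move* of a coalition $c\subseteq N$ reassigns some members of $c$, called the *movers*, and nobody else.

- The move is *harmless* if no member of $c$ ends with a higher cost.
- It is a *deviation* if it is harmless and some member of $c$ ends with a lower cost.
- A deviation is *minimal* if no proper subset of its movers, going to the same destinations while everybody else stays, forms a deviation of $c$.

Fix a partition $C$ of $N$. The *viable* coalitions are the singletons, $N$, and the members of $C$. An allocation is *stable* if no viable coalition has a deviation. An *improvement path* is a sequence of deviations by viable coalitions. An allocation is *reachable* from $a$ if an improvement path leads from $a$ to it.

Let $P(a)$ be the number of pairs of agents who share a resource under $a$. Let $P_C(a)$ be the number of those pairs that lie within a member of $C$. Lemma 1 records known potentials [6, 10, 14]. Its short proof and that of Lemma 2 are in the Appendix.

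**Lemma 1.** *A deviation of a singleton or of $N$ decreases $P$. A deviation of a member of $C$ decreases $P+P_C$.*

An *anchor* is an agent with access to only one resource.

**Lemma 2.** *If every resource has an anchor, then $N$ has no deviation at any allocation.*

We now describe our gadget. In the constructions built from it, every anchor forms a singleton in $C$, and every other agent has access to exactly two resources.

We write $i\to k$ for an agent who is on $i$ and whose other resource is $k$. We write $i\xrightarrow{2}k$ and $i\xrightarrow{3}k$ for two and three such agents. Members of the same coalition with the same two resources are *twins*, and we identify allocations that differ by exchanging twins. The *height* of resource $i$ is $h(i)=|a_i|-L$, where $L$ is a constant chosen later.

A *rotor* has sixteen resources $u_t,v_t,p_t,q_t$ ($t\in\mathbb Z_4$) and two coalitions: the *even* coalition $c_0=c_2$ and the *odd* coalition $c_1=c_3$. Coalition $c_0$ is in *position* $0$ if it consists of the agents

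$$
\begin{gathered}
u_0\xrightarrow{2}v_0\to p_0\rightsquigarrow q_0\to u_3\xrightarrow{2}u_2\xrightarrow{3}u_0,\\[2pt]
u_0\xrightarrow{2}u_1\to q_2\rightsquigarrow p_2,\qquad p_2\to p_0,\qquad p_2\to v_2,
\end{gathered}
\tag{1}
$$

together with two twins, called its *shuttles*, whose resources are $u_2$ and $v_2$. Position $t$ of $c_t$ is defined by adding $t$ to every index.

The symbol $\rightsquigarrow$ denotes a *corridor*. This is a fixed path of resources between $p_t$ and $q_t$, with one agent on each edge, all directed as shown. The interior resources of a coalition's two corridors are its *guards*. They must be distinct from one another and from the ten resources named in the coalition's position. In the *plain* rotor every corridor is a single agent, so each coalition has 18 members. Each guard adds one member.

Positions $t$ and $t+2$ describe the same agents. Indeed, if we reverse every arrow in (1) and put both shuttles on $u_2$, we obtain position $2$. The former shuttles become the agents $u_2\xrightarrow{2}v_2$, and the former agents $u_0\xrightarrow{2}v_0$ become the shuttles.

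A rotor has eight *phases*, $W_t$ ("waiting") and $R_t$ ("ready") for $t\in\mathbb Z_4$. In both $W_t$ and $R_t$:

- $c_t$ is in position $t$ and $c_{t+1}$ is in position $t+1$;
- both shuttles of $c_{t+1}$ are on $v_{t+3}$;
- $q_0,\dots,q_3$ have height $-1$.

The remaining heights and shuttle locations are as follows.

| Phase | $u_t$ | $u_{t+1}$ | $u_{t+2}$ | $u_{t+3}$ | $v_t$ | $v_{t+1}$ | $v_{t+2}$ | $v_{t+3}$ | Shuttles of $c_t$ |
|---|---|---|---|---|---|---|---|---|---|
| $W_t$ | 1 | 0 | −1 | 0 | 0 | 0 | 1 | 1 | both on $v_{t+2}$ |
| $R_t$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 1 | one on $v_{t+2}$, one on $u_{t+2}$ |

A phase does not prescribe the heights of $p_0,\dots,p_3$ or of the guards. Rotors will communicate through these resources.

The *stroke* of $c_t$ in phase $R_t$ is the move in which every member of $c_t$ switches resources, except the shuttle on $u_{t+2}$. The next lemma shows that a coalition can perform its stroke in full or not at all.

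**Lemma 3.** *Let a rotor be in phase $W_{t-1}$, $R_{t-1}$, $W_t$ or $R_t$, so that $c_t$ is in position $t$. Suppose that $h(p_t)=-1$, and that $p_{t+2}$ and the guards of $c_t$ have heights in $\{-1,0\}$.*

*(a) The only unilateral deviations of members of $c_t$ are those of its shuttles in phase $W_t$. Either one leads to phase $R_t$.*

*(b) Suppose that the phase is $R_t$, that $h(p_{t+2})=0$, and that all guards of $c_t$ have height $-1$. Then the stroke is a deviation of $c_t$. It leads to phase $W_{t+1}$, raises $p_t$ to height $0$, lowers $p_{t+2}$ to height $-1$, and preserves the heights of the guards of $c_t$.*

*(c) Apart from the stroke under the conditions of (b), a harmless move of $c_t$ either changes nothing or exchanges its two shuttles.*

*Proof.* By symmetry, take $t=0$. The relevant heights are these.

| Phase | $u_0$ | $u_1$ | $u_2$ | $u_3$ | $v_0$ | $v_2$ |
|---|---|---|---|---|---|---|
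| $W_3$ | 0 | −1 | 0 | 1 | 0 | 1 |
| $R_3$ | 0 | 0 | 0 | 1 | 0 | 1 |
| $W_0$ | 1 | 0 | −1 | 0 | 0 | 1 |
| $R_0$ | 1 | 0 | 0 | 0 | 0 | 0 |

In every row, $h(v_2)$ is one less than the number of shuttles on $v_2$.

(a) A unilateral deviation must go from a resource of height $1$ to one of height $-1$. When $u_0$ has height $1$, the alternatives $v_0,u_1$ of the members on it have height $0$. Members on $u_3$ or $v_2$ have the alternative $u_2$, which has height $-1$ only in $W_0$. In that phase $h(u_3)=0$ and $h(v_2)=1$, so exactly the shuttles can deviate. The result is $R_0$.

(b) Counting arrows in (1), the stroke lowers $u_0,u_3,p_2$ by one, raises $u_1,v_0,p_0$ by one, and changes no other height. The coalition ends in position $2$ with its new shuttles on $v_0$. This is phase $W_1$.

The four agents leaving $u_0$ start and end at height $1$. The corridor agents and the agent $q_0\to u_3$ start and end at height $-1$. The agent $u_1\to q_2$ improves from $0$ to $-1$. All other members start and end at height $0$. So the stroke is a deviation.

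(c) Consider a harmless move of $c_0$, and let $h'$ denote the heights after it. We use five facts. The first two restate harmlessness.

**(F1)** If an agent moves from $i$ to $k$, then $h'(k)\le h(i)$.

**(F2)** If a member of $c_0$ stays on $k$, then $h'(k)\le h(k)$.

**(F3)** A resource that somebody enters is also left by somebody.

This follows from F2, since every resource accessible to $c_0$ holds a member of $c_0$.

**(F4)** If the first agent of a corridor moves, then all its agents move, all its guards have height $-1$, and its last resource ends at height at most $-1$.

Both corridors start at height $-1$. A guard that is entered is left by the one member of $c_0$ on it, so it keeps its height. By F1 and induction along the corridor, that height is $-1$. A last use of F1 gives the final claim.

**(F5)** We have $h'(v_2)\le h(v_2)$. Moreover, at least as many agents move from $u_2$ to $u_0$ as enter the set $U=\{u_2,v_2\}$ from outside.

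Anyone entering $v_2$ comes from height at most $0\le h(v_2)$, which gives the first claim. At most three agents can enter $U$, so the second claim holds if all three agents $u_2\to u_0$ move. Otherwise F2 gives $h'(u_2)\le h(u_2)$. The total load of $U$ then does not increase, and the claim follows.

*Case 1: nobody leaves $u_0$.* By F3 nobody enters $u_0$, and by F5 nobody enters $U$ from outside. The arrows that start outside $U\cup\{u_0\}$ form an acyclic digraph in which every maximal path ends in $U$. By F3, a mover on one of these arrows would begin a path of movers ending in $U$. So only the shuttles can move. By F2 and F5 neither $u_2$ nor $v_2$ rises, so the shuttles stay or are exchanged.

*Case 2: somebody leaves $u_0$.* We first prove the following statement.

$(\ast)$ *If $u_1$ is entered, then the agent $p_2\to p_0$ moves. If in addition $h(p_2)=0$, then the agent $p_2\to v_2$ moves too.*

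By F3 and F4, $p_2$ is entered and $h'(p_2)\le-1$. If $h(p_2)=0$, both members on $p_2$ must leave. If $h(p_2)=-1$, at least one must leave. She cannot be the agent $p_2\to v_2$, because $v_2$ would then have height at least $0$ even with no shuttle on it, contradicting F1. This proves $(\ast)$.

The agent leaving $u_0$ enters $v_0$ or $u_1$. By F3 or $(\ast)$, respectively, $p_0$ is entered. By F3 and F4, the corridor from $p_0$ moves, and so does the agent $q_0\to u_3$. Thus $h'(u_3)\le-1$. Only two agents can leave $u_3$, so both leave and $h(u_3)=0$. The phase is therefore $W_0$ or $R_0$, and $h(u_0)=1$.

By F5, at least two agents enter $u_0$. By F1, $h'(u_0)\le h(u_2)\le0$. So at least three agents leave $u_0$, and *both* $v_0$ and $u_1$ are entered. Hence $p_0$ is entered twice, and $h'(p_0)=0$. Applying F1 to the agent $p_2\to p_0$ gives $h(p_2)=0$.

By $(\ast)$, the agent $p_2\to v_2$ now moves. So three agents enter $U$, and three enter $u_0$. At most four leave $u_0$, which gives
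$$0\le h'(u_0)\le h(u_2)\le 0.$$
Thus the phase is $R_0$ and all four leave.

Finally, $h'(v_2)\le0$ forces both shuttles to end on $u_2$. Both corridors have moved, so all guards have height $-1$ by F4. The move is the stroke, and the conditions of (b) hold. ∎

## 3 The Main Results

We first show that a single rotor can never come to rest. We then connect rotors so that they compute, and finally identify initial allocations from which stability is always reachable.

**Theorem 1.** *There are an ISCG with 92 agents and 16 resources, a partition $C$ into two coalitions of size 18 and 56 singletons, and an allocation of spread two from which no stable allocation is reachable. Up to exchanging twins, the maximal improvement path from this allocation is unique and has period eight.*

*Proof.* Take the plain rotor with its agents placed as in phase $R_0$. Add one anchor to each $u_t$, five to each $v_t$, and four to each $p_t$ and each $q_t$. The loads are
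$$u:(7,6,6,6),\qquad v:(6,6,6,7),\qquad p:(5,5,6,6),\qquad q:(5,5,5,5).$$
With $L=6$, the following statement holds for $t=0$:

*The rotor is in phase $W_t$ or $R_t$, with $h(p_t)=h(p_{t+1})=-1$ and $h(p_{t+2})=h(p_{t+3})=0$.*

Whenever this statement holds, Lemma 3 applies to both coalitions. Anchors cannot move, and $N$ has no deviation by Lemma 2. So the only deviation in $W_t$ is a shuttle's step to $R_t$, and the only deviation in $R_t$ is the stroke to $W_{t+1}$. Both preserve the statement, the second with $t+1$ in place of $t$. Play therefore runs through $R_0,W_1,R_1,\dots,W_0,R_0$ forever. ∎

Each stroke raises $P$ by one and lowers $P_C$ by two. Each shuttle step lowers $P$ by one and raises $P_C$ by two. Thus each kind of deviation decreases its own potential from Lemma 1 and restores the other one.

**Theorem 2.** *Consider the instances consisting of an ISCG, a partition $C$ and an initial allocation in which:*

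- *every agent has access to at most two resources;*
- *every resource is accessible to at most $D$ agents, for a suitable absolute constant $D$;*
- *every member of $C$ has at most 26 agents;*
- *every allocation is Pareto efficient, and the initial allocation has spread two.*

*(a) Deciding whether a stable allocation is reachable is PSPACE-complete, both for these instances and in general.*

*(b) For infinitely many $n$, there is such an instance with $n$ agents in which a stable allocation is reachable, but only by improvement paths of length $2^{\Omega(n)}$.*

The bound in (b) is optimal up to the constant in the exponent, since these games have at most $2^n$ allocations.

*Proof.* We can test in polynomial time whether one allocation arises from another by a deviation of a viable coalition. So we can test stability in polynomial space and guess an improvement path step by step. By Savitch's theorem, the problem is in PSPACE.

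For the lower bounds we use a *token puzzle*. It consists of:

- a forest, whose vertices are called *places*, with one token on each tree;
- for each edge $e$, a set $G(e)$ of places that contains neither endpoint of $e$;
- an initially occupied place $y_0$.

A token on an endpoint of $e$ may cross $e$ if no place of $G(e)$ is occupied. A *solution* is a sequence of legal crossings after which $y_0$ is unoccupied. The puzzle is *sparse* if $|G(e)|\le8$ for every $e$, and every place belongs to $e\cup G(e)$ for at most eight edges $e$.

Step 1 simulates sparse puzzles by games. Steps 2 and 3 supply hard puzzles and long puzzles.

**Step 1: From puzzles to games.** Given a sparse puzzle, we construct in polynomial time an instance of the stated kind. Its number of agents is linear in the number of places, and it has the following properties.

**(S1)** If the puzzle has a solution, then a stable allocation is reachable.

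**(S2)** An improvement path to a stable allocation yields a solution that is no longer than the path.

We first enlarge the puzzle. Add a tree with two places, one token, and an edge $e_1$ with $G(e_1)=\emptyset$. Let $e_2,\dots,e_k$ be the original edges. For $i=1,\dots,k$, add a tree with the single edge $b_i=\{y_i,z_i\}$, put its token on $y_i$, and set $G(b_i)=\{y_{i-1}\}$. The edge $e_1$ will keep play going until the puzzle is solved. The edges $b_i$ will then stop it.

Every place becomes a resource. For each edge $e$ of the enlarged puzzle, we create a rotor with its agents placed as in phase $R_0$.

- Its resources $p_0,p_2$ are the endpoints of $e$, with $p_2$ on the same side of $e$ as the token of that tree. Its other fourteen resources are new.
- The corridor between $p_0$ and $q_0$ runs through the places of $G(e)$.
- If $e\in\{e_i,b_i\}$, the corridor between $p_1$ and $q_1$ runs through $z_i$.
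- The other two corridors are single agents.

Each coalition has at most $18+8=26$ members. By sparsity, the number of these agents with access to any one resource is bounded by an absolute constant. Let $L$ exceed that constant by two.

We can now add at least one anchor to every resource so that the heights are as follows. In every rotor they are as prescribed by $R_0$, with $h(p_1)=-1$ and $h(p_3)=0$. Occupied places have height $0$, and the other places have height $-1$. By Lemma 2, the instance has all the properties listed in the theorem.

We claim that the following invariant holds along every improvement path.

1. Every rotor is in one of its phases.
2. In each tree, one place has height $0$ and all others have height $-1$. We regard the former as holding the token.
3. If the even coalition of the rotor of $e$ is in position $t$, then the token is on the same side of $e$ as $p_{t+2}$.
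4. If an odd coalition is in position $t$, then $h(p_t)=-1$ and $h(p_{t+2})=0$ in its rotor.

The invariant holds initially, and it implies the hypotheses of Lemma 3 for every coalition of every rotor. By Lemmas 2 and 3, the available deviations are exactly the following steps of the rotor of an edge $e\in\{e_i,b_i\}$.

- In a phase $W_t$, a shuttle deviates. This is always possible.
- In $R_0$ or $R_2$, the even coalition makes its stroke. This is possible exactly when the token may legally cross $e$, and it carries out that crossing.
- In $R_1$ or $R_3$, the odd coalition makes its stroke. This is possible exactly when $z_i$ is unoccupied, and it moves no token.

Each step advances its own rotor by one phase and leaves the other rotors in their phases. By Lemma 3(b), it preserves the invariant.

To prove S1, carry out the crossings of a solution by even strokes. After each one, advance that rotor by three more steps, to $R_0$ or $R_2$. This is possible because no $z_i$ is occupied. At the end $y_0$ is unoccupied, so we can cross $b_1,\dots,b_k$ in this order.

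Now $z_i$ can be vacated only by the next even stroke of the rotor of $b_i$. That stroke must be preceded by an odd stroke of the same rotor, which requires $z_i$ to be unoccupied. Hence every $z_i$ stays occupied, and no odd stroke is ever made again. Each rotor can make at most three more steps, after which the allocation is stable.

To prove S2, note that the token of $e_1$ may always cross $e_1$. So the rotor of $e_1$ has an available step whenever $z_1$ is unoccupied. A path to a stable allocation must therefore cross $b_1$, and at that moment $y_0$ is unoccupied. The earlier crossings of original edges form a solution.

**Step 2: Hard puzzles.** An *AND/OR constraint graph* is a cubic graph with edge weights, in which the weights at each vertex are either $1,1,2$ or $2,2,2$. An orientation is *legal* if the incoming weight at every vertex is at least $2$. Hearn and Demaine [9] proved that the following problem is PSPACE-complete, even for simple graphs (Theorems 5 and 12 of the arXiv version): given a legal orientation and an edge, can that edge be reversed by a sequence of single-edge reversals through legal orientations?

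Represent the orientation of each edge by a Boolean variable. A vertex with weights $2,2,2$ gives one clause, saying that some incident edge points inward. A vertex with weights $1,1,2$ gives a clause for each light edge, saying that this edge or the heavy edge points inward. Legal orientations correspond to satisfying assignments. Each clause has at most three literals, on distinct variables, and each variable occurs in at most four clauses.

We build a puzzle from three kinds of trees.

- For each variable $x$, take an edge $\{[x],[\neg x]\}$ with the token on the true literal. Its set $G$ consists of the places $[K]$ and $[K,\lambda]$ below, for every clause $K$ and every literal $\lambda\in K$ on the variable $x$.
- For each clause $K$, take a star with center $[K]$ and a leaf $[K,\lambda]$ for each $\lambda\in K$. The token starts at the center. The edge to $[K,\lambda]$ has $G=\{[\neg\lambda]\}$.
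- Take an edge $\{y_0,z_0\}$ with the token on $y_0$. Its set $G$ consists of the initially occupied place of the variable of the specified edge.

This puzzle is sparse. We claim that the assignment is always satisfying, and that $\lambda$ is true whenever $[K,\lambda]$ is occupied. The second claim holds because a token can enter $[K,\lambda]$ only if $\lambda$ is true, and it then prevents that variable from flipping. For the first, a variable $x$ can flip only if each clause containing it has its token on the leaf of another variable. The literal of that leaf is true, so the clause stays satisfied.

Conversely, suppose that flipping $x$ takes one satisfying assignment to another. Then every clause containing $x$ has a true literal on another variable. Its token can walk to the corresponding leaf, since the edges on the way belong to true literals. After these walks, $x$ can flip.

Thus the puzzle has a solution exactly when the specified edge can be reversed. Together with S1 and S2, this proves (a).

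**Step 3: Long puzzles.** We encode the classical Chinese rings puzzle. Take variables $x_1,\dots,x_r,w_1,\dots,w_r$, all initially false, each represented by one edge as in Step 2. Choose the sets $G$ to express the following rules, omitting conditions on variables that do not exist.

- $x_j$ may flip when $x_{j-1}$ and $w_{j-2}$ are true and $w_j$ is false.
- $w_j$ may flip when $w_{j-1}$ is true and $x_j$ and $w_{j+1}$ are false.

Add an edge $\{y_0,z_0\}$ that may be crossed when $x_r$ is true. This puzzle is sparse and has $O(r)$ places.

Whenever $w_j$ is true, $w_{j-1}$ is true and $x_j$ is false: this holds when $w_j$ is switched on, and neither variable can flip while it is on. Hence, for $j\ge2$, the variable $x_j$ flips only when $x_{j-1}$ is true and $x_1,\dots,x_{j-2}$ are false.

Conversely, every such flip, and every flip of $x_1$, can be performed from a state in which all the $w$'s are false. We switch on $w_1,\dots,w_{j-2}$ in order, flip $x_j$, and switch them off in reverse order.

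These flips join exactly the consecutive words of the reflected binary Gray code. The code begins with the all-false word, and $x_r$ first becomes true after $2^{r-1}$ flips. So the puzzle is solvable, and every solution has at least $2^{r-1}$ crossings. Step 1 gives an instance with $O(r)$ agents, which proves (b). ∎

The initial allocations above have spread two. Our last theorem shows that a smaller spread cannot cause such behavior. We use the known fact that, at a kernel-minimal allocation, neither a singleton nor $N$ has a deviation ([8]; see also the Appendix of [2]). The count $P_C$ also appears in the existence proof of [10], where it is decreased by auxiliary moves that need not be deviations.

**Theorem 3.** *Consider any ISCG and any partition $C$.*

*(a) An improvement path that starts at a kernel-minimal allocation and uses only minimal deviations has length at most $\binom n2$. In particular, a stable allocation is reachable within $\binom n2$ steps from every allocation of spread at most one.*

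*(b) If every agent has access to every resource, then a stable allocation is reachable from every allocation within $2\binom n2$ steps.*

*Proof.* (a) Let $a$ be kernel-minimal. Only members of $C$ can deviate at $a$. Let a minimal deviation of $c\in C$, with set of movers $S$, lead to $\overline a$. It suffices to show that $a$ and $\overline a$ have the same kernel. Then $\overline a$ is kernel-minimal, $P$ is unchanged, and $P_C$ decreases by Lemma 1.

Draw an arrow from each mover's resource to her destination. Let $\ell$ be the largest cost of a mover under $a$. Let $Z$ consist of the resources of the movers with cost $\ell$, together with all resources that can be reached from them along arrows.

Under $a$, every resource of $Z$ has load $\ell-1$ or $\ell$. If one had load at most $\ell-2$, moving the agents along a simple path to it from a resource of load $\ell$ would decrease the kernel. For the upper bound, a resource that a mover leaves has load at most $\ell$. A resource that is only entered has load at most $\ell$ even under $\overline a$. By harmlessness, all loads in $Z$ are also at most $\ell$ under $\overline a$.

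Let $T\subseteq S$ be the nonempty set of movers who start in $Z$. They all end in $Z$. Perform only their moves. The loads outside $Z$ are then as in $a$, and the loads in $Z$ are at most those in $\overline a$. So this move of $c$ is harmless.

While some resource of $Z$ has load at most $\ell-2$, send back one of the movers who left it. Such a mover exists, since the load is below its value under $a$. The load becomes at most $\ell-1$, and every agent in $Z$ had cost at least $\ell-1$ under $a$. So the move remains harmless. The procedure ends with all loads in $Z$ equal to $\ell-1$ or $\ell$.

Suppose that somebody is sent back, and consider the last such agent. The resource she departs from retains load at least $\ell-1$, so her cost there was $\ell$. By harmlessness, her cost under $a$ was $\ell$ as well. Her final cost is $\ell-1$. The remaining movers therefore form a deviation of $c$, which contradicts minimality.

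Thus nobody is sent back, and the moves of $T$ alone leave all loads in $Z$ in $\{\ell-1,\ell\}$. A mover in $S\smallsetminus T$ has cost at most $\ell-1$ under $a$. She cannot end in $Z$, where her cost would be at least $\ell$. Hence the moves of $T$ and of $S\smallsetminus T$ involve disjoint sets of resources. Each is harmless on its own, and at least one is a deviation. Since $T\ne\emptyset$, minimality gives $S=T$.

So the loads outside $Z$ do not change, while those in $Z$ remain in $\{\ell-1,\ell\}$ and keep their sum. The kernel is unchanged, as required. The second sentence of (a) follows because a coalition that has a deviation also has a minimal one.

(b) By Lemma 1, at most $\binom n2$ unilateral deviations lead to a Nash equilibrium. With unrestricted access, this allocation has spread at most one. Now apply (a). ∎

Theorem 3(a) needs the restriction to minimal deviations. Without it, the finite improvement property [13] fails even with unrestricted access.

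*Example 1.* Take six resources, accessible to all of nine agents, and $C=\{c,d\}$ with $|c|=4$ and $|d|=5$. We describe an allocation by listing the coalitions of the agents on each resource. Each arrow below is a deviation of the coalition written above it.

$$
\begin{aligned}
(cc,cc,dd,d,d,d)&\xrightarrow{\;c\;}(c,\emptyset,dd,cd,cd,cd)\xrightarrow{\;N\;}(c,c,c,dd,dd,cd)\\
&\xrightarrow{\;d\;}(cd,cd,cd,d,\emptyset,cd)\xrightarrow{\;N\;}(cc,cc,dd,d,d,d).
\end{aligned}
$$

In the deviations of $N$, the agent who is alone stays where she is. The initial allocation has spread one, and the sequence can be repeated forever. ◊

The failure in Theorem 1 is not confined to exceptional starting points.

*Example 2.* Take $k$ disjoint copies of the game of Theorem 1. Merge all even coalitions into one, and all odd coalitions into another. Suppose that some copy is on its cycle. A deviation of a merged coalition restricts to a harmless move in that copy, so by Lemma 3 the copy stays on its cycle. Its next step is always a deviation in the whole game. Each copy has $2^{36}$ allocations. Hence a stable allocation is reachable from at most a fraction $(1-2^{-36})^k=2^{-\Omega(n)}$ of all allocations. ◊

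Finally, the grand coalition never deviates in Theorem 1. For constructions with this property, two colluding groups is the smallest possible number. The proof is in the Appendix.

**Proposition 1.** *If at most one member of $C$ has more than one agent, then every improvement path that uses only singletons and members of $C$ is finite.*

## Appendix

*Missing Proof of Lemma 1.* When one agent moves, $P$ changes by the change in her cost. The total cost of all agents is $n+2P$, and a deviation of $N$ decreases it.

The total cost of $c\in C$ is $|c|+2\alpha+\beta$. Here $\alpha$ counts the pairs of members of $c$ who share a resource, and $\beta$ counts the pairs sharing a resource in which exactly one agent belongs to $c$. A move of $c$ does not affect pairs outside $c$. It therefore changes $P+P_C$ by the change in $2\alpha+\beta$, which is negative for a deviation. ∎

*Missing Proof of Lemma 2.* A harmless move of $N$ raises no load, since that would hurt an anchor. The loads sum to $n$, so they are all unchanged. Then $P$ is unchanged, and by Lemma 1 the move is not a deviation. ∎

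*Missing Proof of Proposition 1.* Let $c$ be a largest member of $C$. Form a list consisting of the cost of each member of $c$ and the number $|a_i\smallsetminus c|$ for each resource $i$. Sort it in non-increasing order. We show that every step decreases this list lexicographically.

A deviation of $c$ lowers some entry and raises none. Now consider a unilateral deviation from a resource $i$ of load $\ell$. Every entry that rises belongs to the destination or to an agent on it, so it ends at a value of at most $\ell-1$. Some entry equal to $\ell$ falls. This is the cost of a member of $c$ who was on $i$ if there was one, and it is $|a_i\smallsetminus c|$ otherwise. Since there are finitely many possible lists, the path is finite. ∎
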